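\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\pio}{\mathring{\pi}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\mix}{mix}
\allowdisplaybreaks

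\title{Minimax Optimal Regret without Burn-In\\ for Adversarial MDPs with Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic tabular Markov decision processes (MDPs) in which the transitions are unknown, the losses are adversarial, and only the losses along the trajectory are observed.
With horizon $H$, $S$ states, $A$ actions, and $T$ episodes, the minimax rate $\widetilde O(H\sqrt{SAT})$ was recently attained up to additive terms.
The known high-probability bound, however, takes this form only when $T\gtrsim H^2S^7A^5$, and the best bound that scales as $\sqrt{SAT}$ for every $T$ is $\widetilde O(H^{7/4}\sqrt{SAT})$.
We give an algorithm whose regret is $O(H\sqrt{SAT}\log(SAT/\delta))$ with probability at least $1-\delta$, for every $T$ and with no additive term.
The guarantee holds against an adaptive adversary, and the algorithm is a policy optimization method with closed-form updates.
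It has two main components.
First, each state-action pair forecasts its next state by a betting scheme.
The forecasts are optimistic in total over all episodes and pass adaptively chosen tests on the observed transitions, at a cost that is polylogarithmic in the number of next states.
Second, each pair estimates its loss by the last loss observed there, discounted at a rate that adapts to the movement of the policy.
\end{abstract}

\section{Introduction}
In an adversarial Markov decision process (MDP), a learner repeatedly acts in an environment whose transition kernel stays the same while its losses change arbitrarily between episodes.
We consider the episodic tabular problem in which the kernel is unknown and the feedback is bandit, so that an episode reveals only a trajectory and the losses on it.
Performance is measured by the regret against the best fixed policy.

Let $H$ be the horizon, $S$ the total number of states, $A$ the number of actions, and $T$ the number of episodes.
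For several years the best upper bound was $\widetilde O(HS\sqrt{AT})$ \citep{jin2020}, against a lower bound of $\Omega(H\sqrt{SAT})$ \citep{jin2018,domingues2021}.
\citet{li2026b} recently matched the lower bound for large $T$.
They proved that, with probability $1-O(\delta)$, their algorithm has regret of order at most
\begin{equation}\label{eq:previous}
H\sqrt{SAT}\log^2\frac{SAT}{\delta}+H^2S^3A^2\max\{SA,H^2\}\log\frac{SA}{\delta}.
\end{equation}
\citet{zhang2026} obtained the same leading rate in expectation, also with additive terms.
Both algorithms solve convex programs over occupancy measures, and \citet{li2026b} ask whether policy optimization can reach this rate.

The additive term matters over a long range of $T$.
The lower bound applies as soon as $T\gtrsim SA$, whereas the first term of \eqref{eq:previous} dominates only after a burn-in of at least $H^2S^7A^5$ episodes, up to logarithms.
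\citet{levy2026} avoid a burn-in, but their bound $\widetilde O(H^{7/4}\sqrt{SAT})$ loses a factor of $H^{3/4}$.
This leaves the following question.
\begin{center}
\emph{Is the regret $\widetilde O(H\sqrt{SAT})$ attainable for every number of episodes,\\ and is it attainable by policy optimization?}
\end{center}

\begin{table}[t]
\centering\small
\caption{Regret under unknown transitions and bandit feedback, without logarithmic factors. The bound marked $\dagger$ is on the expected regret. The other upper bounds hold with high probability.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Reference & Regret & Approach\\
\midrule
\citet{jin2020} & $HS\sqrt{AT}+S^3A$ & Occupancy measures\\
\citet{li2026a} & $HS\sqrt{AT}+S^3A$ & Policy optimization\\
\citet{kulkarni2026} & $H^{5/2}\sqrt{SAT}+H^4S^2A$ & Policy optimization\\
\citet{levy2026} & $H^{7/4}\sqrt{SAT}$ & Policy optimization\\
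\citet{li2026b} & $H\sqrt{SAT}+H^2S^3A^2\max\{SA,H^2\}$ & Occupancy measures\\
\citet{zhang2026}$^\dagger$ & $H\sqrt{SAT}+{}$lower-order terms & Occupancy measures\\
\midrule
\textbf{Theorem~\ref{thm:main}} & $H\sqrt{SAT}$ & Policy optimization\\
\midrule
Lower bound ($T\gtrsim SA$) & $H\sqrt{SAT}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions of this paper}
The answer to both parts is yes.
For all $H,S,A,T$, Algorithm~\ref{alg:main} guarantees
\[
\Reg_T\le 500\,H\sqrt{SAT}\,\log\frac{24SAT}{\delta}
\]
with probability at least $1-\delta$.
This removes the second term of \eqref{eq:previous} and one logarithmic factor from the first.
It also improves the bound of \citet{levy2026} by a factor of $H^{3/4}$ (Table~\ref{tab:comparison}).
Those results, like that of \citet{zhang2026}, are stated for losses fixed in advance, while ours allows the losses to depend on the past.
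An episode takes $O(S^2A)$ elementary operations.
To our knowledge, the rate $\widetilde O(H\sqrt{SAT})$ for all $T$ was not known even under full-information feedback.
The proof rests on two ideas.

The first idea is to forecast the transitions without trying to estimate them.
Estimating the kernel takes on the order of $S^2A$ samples, which is more than a learner without burn-in can wait for.
The regret analysis needs much less from a model.
Its predicted values should be optimistic when summed over \emph{all} episodes, because the comparator may pass through a pair at any time.
It should also withstand certain tests in the episodes in which the pair is \emph{visited}.
We construct a forecaster with both properties for adaptively chosen value functions, tests, and visitation probabilities.
Its total score on the tests is $O(\log^2(SAT/\delta))$ per pair.
For the purposes of these tests, we can then reason as if the trajectories had been drawn from the model.

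The second idea concerns the losses.
Each pair reuses its last observed loss, with a discount, until it is visited again.
This is optimistic as long as the visitation probability does not fall faster than the discount rate.
The fall is governed by the sum of the advantages along a trajectory, which can be as large as $H^2$ but is $\widetilde O(H)$ with high probability under the model.
We start from the discount rate suited to the smaller value and raise it at a pair whenever an exceptional trajectory reaches that pair.
One of the tests bets on exceptional trajectories, and its score pays for all of these increases.

\section{Related work}
With known transitions, \citet{zimin2013} obtained regret $\widetilde O(\sqrt{HSAT})$ under bandit feedback.
With unknown transitions, the rate $\widetilde O(HS\sqrt{AT})$ is due to \citet{rosenberg2019} under full information and to \citet{jin2020} under bandit feedback.
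Policy optimization reached it through the work of \citet{luo2021} and \citet{li2026a}.
The dependence on $S$ was reduced to $\sqrt S$ by \citet{tiapkin2025} and \citet{schlisselberg2026} under full information, and by \citet{kulkarni2026} and \citet{levy2026} under bandit feedback.
The closest results are those of \citet{li2026b} and \citet{zhang2026}, who correct the error of the model by giving temporal-difference terms to the online learner.
Their correction is the starting point of our forecaster.
Both still use entrywise intervals for the transition probabilities, which we do not need.
For stochastic MDPs, the burn-in was removed by \citet{zhang2025} through a decoupling argument for empirical models.

Choosing forecasts so that a given betting strategy cannot profit is the principle of defensive forecasting \citep{vovk2005}, and our tests are logarithms of bets in the sense of \citet{shafer2019}.
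Reading probabilities from the gradient of a concave function of outcome-dependent wealth comes from utility-based market makers \citep{chen2007}.
What we add is a forecaster of this kind that is also optimistic over the episodes in which it receives no observation.
Its withdrawal step plays a role similar to that of the increasing learning rates of \citet{lee2020}.

Reusing the last observed loss goes back to \citet{neu2014} and is closely related to geometric resampling \citep{neu2016}.
\citet{kulkarni2026} brought waiting times in later episodes to adversarial MDPs, and our estimate is a simplified form of the gradual delivery of \citet{li2026b}.
The discount acts as implicit exploration \citep{neu2015}.
\citet{levy2026} also pay for the movement of the policy by a discount and bound that movement at the level of trajectories.
Our addition is the adaptive discount rate and its link to the tests.
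Finally, the soft Bellman recursion in our policy update is standard in regularized MDPs \citep{azar2012,neu2017}.
It serves the same purpose as the variance bonus of \citet{schlisselberg2026}.

\section{Preliminaries}
We write $[T]=\{1,\dots,T\}$, $r_+=\max\{r,0\}$, and $\ip{\nu,v}=\sum_y\nu(y)v(y)$.
Functions of a vector are applied entrywise, $\one$ is the all-ones vector, and $\log$ is the natural logarithm.
The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde O$ also hides logarithmic factors.

\paragraph{Episodic tabular MDPs.}
We use the layered model of \citet{li2026b}.
The state space $\calS$ has $S$ elements and is the disjoint union of nonempty layers $\calS_0=\{s_0\},\calS_1,\dots,\calS_{H-1}$, so that $H\le S$.
These are followed by a terminal layer $\calS_H=\{s_H\}$.
The action set $\calA$ has $A$ elements.
For a pair $x=(s,a)$ with $s\in\calS_h$, put $h(x)=h$, and let $P_x$ be the unknown distribution of the next state on $\calS_{h+1}$.
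A policy $\pi$ gives a distribution $\pi(\cdot\mid s)$ on $\calA$ at each state, and $q^\pi(x)$ is the probability that it visits $x$.

At the start of episode $t$, the adversary chooses $\ell_t:\calS\times\calA\to[0,1]$, possibly as a function of the kernel and of the whole past.
The learner chooses $\pi_t$ and follows it from $s_{t,0}=s_0$ to $s_{t,H}=s_H$.
It observes the pairs $x_{t,h}=(s_{t,h},a_{t,h})$ and the losses $\ell_t(x_{t,h})$ for $0\le h<H$.
Let $\I_t(x)$ indicate that $x$ is visited in episode $t$.
Let $\calF_t$ be generated by the first $t-1$ trajectories and $\ell_1,\dots,\ell_t$, and put $\E_t=\E[\,\cdot\mid\calF_t]$.
The regret is
\[
\Reg_T=\sum_{t=1}^T\ip{q^{\pi_t}-q^{\pio},\ell_t},
\]
where $\pio$ minimizes $\sum_t\ip{q^\pi,\ell_t}$ for the realized losses.
In particular, $\pio$ may be random.

\paragraph{Soft minima.}
For a distribution $\nu$ on a finite set, a function $v$ on that set, and $\beta>0$, define
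$\sm_\beta(\nu,v)=-\beta^{-1}\log\ip{\nu,e^{-\beta v}}$.
By Jensen's inequality, $m=\sm_\beta(\nu,v)$ satisfies
\begin{equation}\label{eq:softmin}
\min v\le m\le\ip{\nu,v},\qquad \ip{\nu,e^{-\beta' v}}\ge e^{-\beta' m}\quad\text{for all }\beta'\ge\beta.
\end{equation}

\section{Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:main} consists of a policy update (Section~\ref{sec:policy}), a transition forecaster (Section~\ref{sec:forecast}), a loss estimate (Section~\ref{sec:loss}), and the tests given to the forecaster (Section~\ref{sec:tests}).
For a confidence level $\delta\in(0,1)$, its parameters are
\begin{equation}\label{eq:parameters}
\iota=\log\frac{24SAT}{\delta},\quad
\eta=\frac1{\sqrt{SAT}},\quad
\lambda=\frac{\iota}{H}\sqrt{\frac{SA}{T}},\quad
\gamma=4\eta H\iota,\quad
\kappa=\frac1{108\iota},\quad
B=\frac{24\iota}{\lambda}.
\end{equation}
If $T<16SA\iota^2$, then every learner has $\Reg_T\le HT\le4\iota H\sqrt{SAT}$, and the algorithm simply plays the uniform policy.
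All lemmas below assume
\begin{equation}\label{eq:nontrivial}
T\ge16SA\iota^2.
\end{equation}

\begin{algorithm}[t]
\caption{Policy optimization with defensive transition forecasts}\label{alg:main}
\DontPrintSemicolon
Let $\pi_1$ be uniform. For every $x$, set $z_{1,x}=B\one$, $b_1(x)=4B$, $R_1(x)=0$, and $\gamma_1(x)=\gamma$.\;
\For{$t=1,\dots,T$}{
For every $x$, compute $\Ph_{t,x}$, $w_t(x)$, $\beta_t(x)$ by \eqref{eq:forecast} and $G_t(x)$ by \eqref{eq:hold}.\;
Compute $u_t$, $Q_t$, $V_t$ by the backward recursion \eqref{eq:bellman}, and $\pi_{t+1}$ by \eqref{eq:policy}.\;
Play $\pi_t$ and observe $x_{t,h}$ and $\ell_t(x_{t,h})$ for $0\le h<H$.\;
Form the tests $f_{t,0},\dots,f_{t,H-1}$ by \eqref{eq:test}.\;
For every $x$, compute $z_{t+1,x}$ and $b_{t+1}(x)$ by \eqref{eq:account} and \eqref{eq:maintain}.\;
For every $x$, compute $R_{t+1}(x)$ by \eqref{eq:hold} and $\gamma_{t+1}(x)$ by \eqref{eq:discount}.\;
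}
\end{algorithm}

\subsection{Policy optimization with soft values}\label{sec:policy}
Before episode $t$, each pair $x$ has a loss estimate $G_t(x)\in[0,1]$, a forecast $\Ph_{t,x}$ of its next state, and a number $\beta_t(x)>0$.
Starting from $V_t(s_H)=0$, the algorithm computes
\begin{equation}\label{eq:bellman}
\begin{gathered}
u_t(x)=\sm_{\beta_t(x)}(\Ph_{t,x},V_t),\qquad Q_t(x)=G_t(x)+u_t(x),\\
V_t(s)=\sm_\eta\bigl(\pi_t(\cdot\mid s),Q_t(s,\cdot)\bigr).
\end{gathered}
\end{equation}
By \eqref{eq:softmin} and backward induction, $u_t$, $Q_t$, and $V_t$ take values in $[0,H]$.
The next policy is
\begin{equation}\label{eq:policy}
\pi_{t+1}(a\mid s)=\pi_t(a\mid s)\exp\bigl(-\eta(Q_t(s,a)-V_t(s))\bigr),
\end{equation}
which is normalized by the definition of $V_t$.
None of these quantities uses the trajectory of episode $t$.
In particular, $\pi_{t+1}$ is $\calF_t$-measurable.

\subsection{Defensive forecasts of the transitions}\label{sec:forecast}
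\begin{definition}
A \emph{test} for a distribution $\nu$ is a function $f$ with values in $[-1,1]$ such that $\ip{\nu,e^f}\le1$.
Its \emph{score} on an outcome $y$ is $f(y)$.
\end{definition}
If outcomes are really drawn from the tested distributions, the total score is unlikely to be large (Lemma~\ref{lem:exp}).
We want nearly the same conclusion for tests of $\Ph_{t,x}$, although the outcomes are drawn from $P_x$.

For a positive vector $z$ indexed by a layer $\calY$, define
\[
\phi(z)=\Bigl(\frac1{|\calY|}\sum_{y}z(y)^{-\iota}\Bigr)^{-1/\iota},\qquad
p_z(y)=\frac{z(y)^{-\iota-1}}{\sum_{y'}z(y')^{-\iota-1}},\qquad
w(z)=\ip{p_z,z}.
\]
Thus $\phi$ is a smooth version of the minimum, and $p_z$ is its normalized gradient.
Each pair $x$ keeps a positive vector $z_{t,x}$ indexed by $\calS_{h(x)+1}$, which we call its \emph{account}.
It announces
\begin{equation}\label{eq:forecast}
\Ph_{t,x}=p_{z_{t,x}},\qquad w_t(x)=w(z_{t,x}),\qquad \beta_t(x)=\frac{12\iota}{w_t(x)}.
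\end{equation}
Let $h=h(x)$.
If $x$ is visited, it receives a test $f=f_{t,h}$ for $\Ph_{t,x}$ and the outcome $y_t=s_{t,h+1}$.
The account first moves to
\begin{equation}\label{eq:account}
\tilde z_{t,x}(y)=z_{t,x}(y)+V_t(y)-u_t(x)
+\I_t(x)\,\kappa w_t(x)\Bigl(f(y_t)+\tfrac19f(y_t)^2-f(y)-\tfrac29f(y)^2\Bigr).
\end{equation}
It is then kept between the floor $B$ and a ceiling $b_t(x)$ by the rule
\begin{equation}\label{eq:maintain}
\bigl(z_{t+1,x},b_{t+1}(x)\bigr)=
\begin{cases}
(\tilde z_{t,x}+B\one,\ b_t(x))&\text{if }\phi(\tilde z_{t,x})<B\quad\text{(a \emph{refill})},\\
(\tilde z_{t,x}/2,\ 2b_t(x))&\text{if }\phi(\tilde z_{t,x})>b_t(x)\quad\text{(a \emph{withdrawal})},\\
(\tilde z_{t,x},\ b_t(x))&\text{otherwise}.
\end{cases}
\end{equation}

To see what this update does, consider the unobservable balance $\ip{P_x,z_{t,x}}$.
The term $V_t(y)-u_t(x)$ adds $\ip{P_x,V_t}-u_t(x)$ to the balance, which is the amount by which $u_t(x)$ is optimistic.
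The last term of \eqref{eq:account} is a bet.
Its contribution to the balance has nonpositive mean, whatever $P_x$ is and however often $x$ is visited, because $y$ and $y_t$ are averaged over the same distribution.
The withdrawals cover its fluctuations.
Since the balance is positive, the predictions are optimistic in total.
Since the balance grows only polynomially, so does $\phi(z_{t,x})$.
On the other hand, every visit raises $\log\phi$ by at least $\kappa$ times the score, so the total score must be small.

\begin{lemma}\label{lem:forecast}
Fix $x$, let $h=h(x)$, and let $N(x)$ be the number of refills at $x$.
With probability at least $1-Te^{-\iota}$, both of the following hold:
\begin{align}
\sum_{t=1}^T\bigl(u_t(x)-\ip{P_x,V_t}\bigr)&\le(N(x)+2)B,\label{eq:optimism}\\
\sum_{t=1}^T\I_t(x)f_{t,h}(s_{t,h+1})&\le216\iota^2-72\iota N(x).\label{eq:score}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:forecast}.
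We will not need a good bound on $N(x)$, since its two appearances offset each other in the regret.

\subsection{Loss estimates with adaptive discounts}\label{sec:loss}
Each pair stores one number $R_t(x)\in[0,1]$.
This number is discounted in every episode and overwritten at every visit:
\begin{equation}\label{eq:hold}
G_t(x)=(1-3\gamma_t(x))_+R_t(x),\qquad
R_{t+1}(x)=G_t(x)+\I_t(x)\bigl(\ell_t(x)-G_t(x)\bigr).
\end{equation}
With a constant visitation probability $q$ and no discount, an observed loss would be reused $1/q$ times on average, as importance weighting requires.
If the visitation probability falls, the loss is reused too often, and the discount must compensate.

By \eqref{eq:policy}, passing from $\pi_t$ to $\pi_{t+1}$ multiplies the probability of the prefix $(x_{t,0},\dots,x_{t,h})$ by $e^{-\eta\Lambda_{t,h}}$, where
\[
\Lambda_{t,h}=\sum_{i=0}^h\bigl(Q_t(x_{t,i})-V_t(s_{t,i})\bigr).
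\]
The initial rate $\gamma=4\eta H\iota$ covers values of $\Lambda_{t,h}$ up to $4H\iota$.
Let $Z_{t,h}=(\Lambda_{t,h}-4H\iota)_+$ be the excess, and let $Z_t=\max_{h<H}Z_{t,h}$.
Any excess raises the rate of the visited pair permanently:
\begin{equation}\label{eq:discount}
\gamma_{t+1}(x)=\gamma_t(x)+\I_t(x)\frac{\eta Z_{t,h(x)}}{12H\iota}.
\end{equation}
This rule keeps the estimates nearly optimistic however often an excess occurs, as we prove in Appendix~\ref{app:auxiliary}.
\begin{lemma}\label{lem:loss}
For each $x$, with probability at least $1-2e^{-\iota}$, we have $\sum_{t=1}^T(G_t(x)-\ell_t(x))\le19\sqrt{SAT}$.
\end{lemma}

\subsection{Tests along the trajectory}\label{sec:tests}
The tests are built from three functions on $[0,H]$,
\[
\Phi(v)=\log(2-e^{-\lambda v}),\qquad \psi_0(v)=-\frac18\Bigl(\frac vH\Bigr)^2,\qquad \psi_1(v)=-\frac18\Bigl(1+\frac vH\Bigr)^2,
\]
and from the maps $\mix_\omega(r)=\log(1-\omega+\omega e^r)$ for $\omega\in[0,1]$.

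\begin{lemma}\label{lem:tests}
Let $\nu$ be a distribution on a finite set.
\begin{enumerate}
\item If $v$ takes values in $[0,H]$ and $m=\sm_\beta(\nu,v)$ with $0<\beta\le\lambda$, then $F(v(\cdot))-F(m)$ is a test for $\nu$ for each $F\in\{\Phi,\psi_0,\psi_1\}$.
\item If $f$ and $f'$ are tests for $\nu$ and $\omega\in[0,1]$, then so are $\mix_\omega(f)$ and $(f+f')/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of the three functions maps $[0,H]$ into an interval of length at most one.
By \eqref{eq:softmin}, $\ip{\nu,e^{\Phi(v)}}=2-\ip{\nu,e^{-\lambda v}}\le e^{\Phi(m)}$.
The map $r\mapsto e^{-r^2/8}$ is concave and decreasing on $[0,2]$, and $m\le\ip{\nu,v}$.
Hence $\ip{\nu,e^{\psi_j(v)}}\le e^{\psi_j(\ip{\nu,v})}\le e^{\psi_j(m)}$ for $j=0,1$.
For the second claim, $\mix_\omega(r)$ lies between $0$ and $r$, and $\ip{\nu,1-\omega+\omega e^f}\le1$.
The average of two tests is a test by convexity of the exponential.
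\end{proof}

Within episode $t$, abbreviate $V^h=V_t(s_{t,h})$, $Q^h=Q_t(x_{t,h})$, and $u^h=u_t(x_{t,h})$.
Suppressing $t$, define for $0\le h<H$
\begin{equation}\label{eq:capital}
\begin{gathered}
K_h=\exp\Bigl(\sum_{i\le h}\bigl(\psi_0(Q^i)-\psi_0(V^i)\bigr)+\sum_{i<h}\bigl(\psi_1(V^{i+1})-\psi_1(u^i)\bigr)\Bigr),\\
C_h=HT+\sum_{i<h}K_i+(H-h)K_h,\qquad \omega_h=\frac{(H-h-1)K_h}{C_h}\in[0,1].
\end{gathered}
\end{equation}
The test given to $x_{t,h}$ is
\begin{equation}\label{eq:test}
f_{t,h}(y)=\frac12\bigl(\Phi(V_t(y))-\Phi(u^h)\bigr)+\frac12\mix_{\omega_h}\bigl(\psi_1(V_t(y))-\psi_1(u^h)\bigr).
\end{equation}
It depends on the trajectory only through $x_{t,0},\dots,x_{t,h}$, so it is determined before $s_{t,h+1}$ is drawn.

The first half of \eqref{eq:test} is a temporal-difference error on the slightly concave scale $\Phi$.
The second half bets on exceptional trajectories.
We will see that $K_h$ is at least a constant times $e^{\Lambda_{t,h}/(4H)}$.
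The reserve $HT$ in $C_h$ ensures that this bet loses almost nothing on ordinary trajectories.

\section{Regret guarantee}
\begin{theorem}\label{thm:main}
For every layered MDP, every $T\ge1$, every $\delta\in(0,1)$, and every adaptive adversary, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\Reg_T\le500\,H\sqrt{SAT}\,\log\frac{24SAT}{\delta}.
\]
\end{theorem}
In our notation, the lower bound $\Omega(H\sqrt{SAT})$ of \citet{domingues2021} holds for $T\gtrsim SA$, under mild conditions on $H$, $S$, and $A$.
Theorem~\ref{thm:main} is within one logarithmic factor of it throughout this range.
When the losses do not change, the theorem gives a different proof of the rate without burn-in of \citet{zhang2025}.
We have not optimized the constant.
The complete proof is in Appendices~\ref{app:notation}--\ref{app:main}, and we outline it next.

\subsection{Proof sketch}
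We split the regret into five terms (Lemma~\ref{lem:decomposition}):
\begin{equation}\label{eq:decomposition}
\begin{aligned}
\Reg_T={}&\underbrace{\sum_t\ip{q^{\pi_t}-\I_t,\ell_t}}_{\text{(I)}}
+\underbrace{\sum_t\ip{\I_t,\ell_t-G_t}}_{\text{(II)}}
+\underbrace{\sum_t\bigl(\ip{\I_t,G_t}-V_t(s_0)\bigr)}_{\text{(III)}}\\
&+\underbrace{\sum_{s,a}q^{\pio}(s,a)\sum_t\bigl(V_t(s)-Q_t(s,a)\bigr)}_{\text{(IV)}}
+\underbrace{\sum_xq^{\pio}(x)\sum_t\bigl(Q_t(x)-\ell_t(x)-\ip{P_x,V_t}\bigr)}_{\text{(V)}}.
\end{aligned}
\end{equation}
Write $\Gamma=\iota H\sqrt{SAT}$ for the target rate.

Term (I) is a martingale with increments bounded by $H$, and it is at most $\Gamma$ (Lemma~\ref{lem:I}).

Term (II) is the price of discounting.
It telescopes at each pair and is at most $13\Gamma+\frac1{4\lambda H}\sum_tZ_t$, where the last sum comes from the increases in \eqref{eq:discount} (Lemma~\ref{lem:II}).

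Term (III) compares the estimated loss of the real trajectory with the value predicted by the model.
We supplement the tests of the transitions with analogous tests of the actions, which really are drawn from $\pi_t$.
The scores then telescope along each trajectory (Lemma~\ref{lem:telescope}).
Together with \eqref{eq:score}, this bounds (III) by $435\Gamma-\frac1{4\lambda H}\sum_tZ_t-6B\sum_xN(x)$ (Lemma~\ref{lem:III}).

Term (IV) is the regret of the policy update.
Because the values are soft minima, it telescopes to at most $H\log(A)/\eta\le\Gamma$ (Lemma~\ref{lem:IV}).

Term (V) measures the failure of optimism.
Lemmas~\ref{lem:forecast} and~\ref{lem:loss} bound it by $23\Gamma+B\sum_xN(x)$ (Lemma~\ref{lem:V}).

The two negative terms in (III) absorb the extra terms in (II) and (V), which leaves $O(\Gamma)$.

\section{Conclusion}
Policy optimization attains the minimax rate in adversarial MDPs with unknown transitions and bandit feedback, with no burn-in and against adaptive losses.
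The learner never needs an accurate estimate of the kernel or of its own visitation probabilities.
A logarithmic factor still separates the upper and lower bounds.
We also do not know whether the rate is attainable with the $O(SA)$ memory of \citet{levy2026}, or whether defensive forecasts give optimal rates under aggregate feedback.

\section*{AI use statement}
This manuscript, including its proofs, was written by an AI system.

\appendix

\section{Notation}\label{app:notation}
The main symbols are collected below.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$x_{t,h}$, $\I_t(x)$ & Pair visited at layer $h$ of episode $t$, and visit indicator\\
$P_x$, $\Ph_{t,x}$ & True and forecast distributions of the next state\\
$u_t$, $Q_t$, $V_t$ & Soft values \eqref{eq:bellman}\\
$z_{t,x}$, $w_t(x)$, $b_t(x)$, $N(x)$ & Account, its mean under the forecast, its ceiling, and number of refills\\
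$R_t(x)$, $G_t(x)$, $\gamma_t(x)$ & Stored loss, loss estimate, and discount rate\\
$\Lambda_{t,h}$, $Z_{t,h}$, $Z_t$ & Sum of advantages, its excess over $4H\iota$, and the largest excess\\
$f_{t,h}$, $f^-_{t,h}$ & Tests of transitions \eqref{eq:test} and of actions \eqref{eq:action-test}\\
$\Gamma$ & $\iota H\sqrt{SAT}$\\
\bottomrule
\end{tabular}
\end{center}
The definitions \eqref{eq:parameters} give the identities
\begin{equation}\label{eq:identities}
\eta\lambda HT=\iota,\qquad \lambda H^2T=\frac{SA\iota^2}{\lambda}=\Gamma,\qquad \gamma SAT=4\Gamma.
\end{equation}
Together with \eqref{eq:nontrivial} and $H\le S$, they also give
\begin{equation}\label{eq:ranges}
\iota\ge3,\qquad 2^\iota\ge S,\qquad \eta\le\lambda\le\frac1{4H},\qquad \gamma\le1,\qquad 96H\iota\le B\le24\sqrt{SAT}.
\end{equation}
Indeed, $T\ge S$ implies $\iota\ge2\log S\ge\log_2S$.
Moreover, $\lambda/\eta=\iota SA/H$, $\gamma\le H/(SA)$, and $B=24H\sqrt{T/(SA)}$.

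\section{Concentration Inequalities}
We use four elementary inequalities:
\begin{align}
e^r&\ge1+r+r^2/3&&\text{for }r\ge-1,\label{eq:e1}\\
e^{r-r^2}&\le1+r&&\text{for }r\ge-1/2,\label{eq:e2}\\
e^r&\le1+r+r^2&&\text{for }r\le1,\label{eq:e3}\\
e^{-r}&\le1-r/2&&\text{for }0\le r\le1.\label{eq:e4}
\end{align}
Apart from one use of the Azuma--Hoeffding inequality, every probability bound comes from the following standard fact.
\begin{lemma}\label{lem:exp}
Let $X_1,\dots,X_n$ be adapted to a filtration $(\calG_i)_{i\ge0}$, with $\E[e^{X_i}\mid\calG_{i-1}]\le1$ for every $i$.
Then $\sum_iX_i\le\iota$ with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
Successive conditioning gives $\E\exp(\sum_iX_i)\le1$. Now apply Markov's inequality.
\end{proof}
We use this lemma with the filtration by episodes and with its refinement that reveals the actions and states of each episode one at a time.
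We call the latter the \emph{stepwise filtration}.

\section{Analysis of the Transition Forecaster}\label{app:forecast}
We first study the potential $\phi$, then a single update, and finally prove Lemma~\ref{lem:forecast}.
Note that $\phi$ is increasing in each coordinate and that $\phi(cz)=c\phi(z)$ for $c>0$.

\begin{lemma}\label{lem:potential}
Let $z$ be a positive vector indexed by a layer $\calY$.
\begin{enumerate}
\item $\min z\le w(z)\le\phi(z)\le2\min z$.
\item $\phi(z+c\one)\ge\phi(z)+c$ for every $c\ge0$.
\item If $|d(y)|\le1/(16\iota)$ for all $y$, then $z'=z+w(z)d$ satisfies $z/2\le z'\le2z$ and
\[
\log\phi(z')-\log\phi(z)\ge\ip{p_z,d}-2\iota\ip{p_z,d^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The number $w(z)=\sum_yz(y)^{-\iota}/\sum_yz(y)^{-\iota-1}$ is an average of the entries of $z$, so it is at least $\min z$.
The power mean inequality gives $|\calY|^{-1}\sum_yz(y)^{-\iota-1}\ge\phi(z)^{-\iota-1}$, and hence $w(z)\le\phi(z)$.
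Keeping only the smallest entry of $z$ in the sum defining $\phi$ gives $\phi(z)\le|\calY|^{1/\iota}\min z\le2\min z$ by \eqref{eq:ranges}.
This proves the first claim.
The second follows because
\[
\frac{\mathrm d}{\mathrm dc}\phi(z+c\one)=\frac{\phi(z+c\one)}{w(z+c\one)}\ge1.
\]

For the third claim, let $r(y)=w(z)d(y)/z(y)$.
Then $z'=z(1+r)$ and $|r|\le2|d|\le1/(8\iota)$, which gives $z/2\le z'\le2z$.
Since $\iota\ge2$, we have $\iota(\iota+1)/2\le\frac34\iota^2$ and $(1-|r|)^{\iota+2}\ge1-(\iota+2)/(8\iota)\ge\frac34$.
Taylor's theorem therefore yields
\[
(1+r)^{-\iota}\le1-\iota r+\iota^2r^2.
\]
Let $\nu$ be the distribution proportional to $z^{-\iota}$.
It satisfies $\nu(y)w(z)/z(y)=p_z(y)$, so $\ip{\nu,r}=\ip{p_z,d}$ and $\ip{\nu,r^2}\le2\ip{p_z,d^2}$.
Hence
\[
\Bigl(\frac{\phi(z')}{\phi(z)}\Bigr)^{-\iota}=\ip{\nu,(1+r)^{-\iota}}\le1-\iota\ip{p_z,d}+2\iota^2\ip{p_z,d^2}.
\]
Take logarithms, use $\log(1+a)\le a$, and divide by $-\iota$.
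\end{proof}

\begin{lemma}\label{lem:step}
For every $x$ and $t\le T+1$, the account $z_{t,x}$ is positive and $B\le\phi(z_{t,x})\le b_t(x)$.
For $t\le T$, each $f_{t,h}$ is a test for $\Ph_{t,x_{t,h}}$, the vector $\tilde z_{t,x}$ is positive, and
\begin{equation}\label{eq:growth}
\log\phi(\tilde z_{t,x})-\log\phi(z_{t,x})\ge\kappa\,\I_t(x)f_{t,h(x)}(s_{t,h(x)+1}).
\end{equation}
\end{lemma}
\begin{proof}
The first assertion holds at $t=1$.
Suppose that it holds at $t$ for all pairs.
By Lemma~\ref{lem:potential}, $w_t(x)\ge B/2$, and so $\beta_t(x)\le24\iota/B=\lambda$ for all $x$.
Lemma~\ref{lem:tests} then shows that each $f_{t,h}$ is a test for $\Ph_{t,x_{t,h}}$.

Fix $x$, drop the indices $t$ and $x$ where no confusion arises, and let $f$ and $y_t$ be as in \eqref{eq:account}.
Then $\tilde z=z+w(d_1+d_2)$, where
\[
d_1=\frac{V_t-u}{w},\qquad d_2=\I_t(x)\kappa\Bigl(f(y_t)+\tfrac19f(y_t)^2-f-\tfrac29f^2\Bigr).
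\]
We have
\begin{equation}\label{eq:d-bounds}
|d_1|\le\frac{2H}B\le\frac1{48\iota},\qquad |d_2|\le\frac{11\kappa}9\bigl(|f(y_t)|+|f|\bigr)\le\frac1{32\iota}.
\end{equation}
Thus Lemma~\ref{lem:potential} applies.
It gives $z/2\le\tilde z\le2z$ and, since $(d_1+d_2)^2\le2d_1^2+2d_2^2$,
\[
\log\phi(\tilde z)-\log\phi(z)\ge\ip{\Ph,d_1-4\iota d_1^2}+\ip{\Ph,d_2-4\iota d_2^2}.
\]
The definition of $u$ says that $\ip{\Ph,e^{-12\iota d_1}}=1$.
By \eqref{eq:e1}, $\ip{\Ph,-12\iota d_1+48\iota^2d_1^2}\le0$, so the first inner product is nonnegative.

The second inner product vanishes if $x$ is not visited.
If $x$ is visited, then $\ip{\Ph,e^f}\le1$ and \eqref{eq:e1} give $\ip{\Ph,f+f^2/3}\le0$.
Therefore
\[
\ip{\Ph,d_2}\ge\kappa f(y_t)+\frac\kappa9\bigl(f(y_t)^2+\ip{\Ph,f^2}\bigr).
\]
By \eqref{eq:d-bounds}, $d_2^2\le3\kappa^2(f(y_t)^2+f^2)$, and $12\iota\kappa^2=\kappa/9$.
Hence $\ip{\Ph,d_2-4\iota d_2^2}\ge\kappa f(y_t)$, which proves \eqref{eq:growth}.

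It remains to check the first assertion at $t+1$.
Positivity is clear, and $b_t\ge4B$.
After a refill, Lemma~\ref{lem:potential} and $\min\tilde z\le\phi(\tilde z)<B$ give
\[
B\le\phi(\tilde z+B\one)\le2(\min\tilde z+B)\le4B\le b_{t+1}.
\]
After a withdrawal, $B\le b_t/2<\phi(\tilde z/2)\le\phi(z)\le b_t\le b_{t+1}$.
In the remaining case the assertion is immediate from \eqref{eq:maintain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
We drop $x$ from the notation, and write $f_t=f_{t,h}$, $y_t=s_{t,h+1}$, and $g_t=f_t+\frac29f_t^2$.
Averaging \eqref{eq:account} over $y\sim P$ gives
\begin{equation}\label{eq:balance}
\ip{P,\tilde z_t}=\ip{P,z_t}+\ip{P,V_t}-u_t+\kappa w_t\xi_t,\qquad
\xi_t=\I_t\Bigl(g_t(y_t)-\ip{P,g_t}-\tfrac19f_t(y_t)^2\Bigr).
\end{equation}

\emph{The bets.}
Condition on the history up to and including $x_{t,h}$, and let $a\in[0,1/14]$ be determined by this history.
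If $\I_t=0$, then $\xi_t=0$.
If $\I_t=1$, then $f_t$ is fixed and $y_t\sim P$.
Since $|g_t|\le\frac{11}9|f_t|$, we have $f_t^2/9\ge g_t^2/14\ge ag_t^2$ and $|ag_t|\le1/2$.
By \eqref{eq:e2}, the conditional mean of $e^{a\xi_t}$ is then at most
\[
e^{-a\ip{P,g_t}}\ip{P,e^{ag_t-a^2g_t^2}}\le e^{-a\ip{P,g_t}}\bigl(1+a\ip{P,g_t}\bigr)\le1.
\]
For each of the $T$ numbers $b\in\{4B\cdot2^j:0\le j<T\}$, set $a_t=w_t/(14b)$ if $w_t\le b$, and $a_t=0$ otherwise.
Apply Lemma~\ref{lem:exp} to $a_t\xi_t$ in the stepwise filtration, and take a union bound over $b$.
The ceiling $b_T$ is one of these numbers, and $w_t\le\phi(z_t)\le b_T$ for all $t\le T$.
Hence, with probability at least $1-Te^{-\iota}$,
\begin{equation}\label{eq:bets}
\sum_{t=1}^T\kappa w_t\xi_t\le14\kappa\iota\,b_T\le\frac{b_{T+1}}6.
\end{equation}
The rest of the proof is deterministic on this event.

\emph{Optimism.}
A refill adds $B$ to the balance.
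A withdrawal in episode $t$ removes
\[
\frac{\ip{P,\tilde z_t}}2\ge\frac{\min\tilde z_t}2\ge\frac{\phi(\tilde z_t)}4\ge\frac{b_t}4=\frac{b_{t+1}-b_t}4,
\]
so the withdrawals together remove at least $(b_{T+1}-4B)/4$.
The initial balance is $B$.
Summing \eqref{eq:balance} and using \eqref{eq:bets}, we get
\[
0<\ip{P,z_{T+1}}\le B+\sum_{t=1}^T\bigl(\ip{P,V_t}-u_t\bigr)+\frac{b_{T+1}}6+NB-\frac{b_{T+1}-4B}4.
\]
After rearranging,
\begin{equation}\label{eq:solvent}
\sum_{t=1}^T\bigl(u_t-\ip{P,V_t}\bigr)+\frac{b_{T+1}}{12}\le(N+2)B,
\end{equation}
which implies \eqref{eq:optimism}.

\emph{The score.}
The sum in \eqref{eq:solvent} is at least $-HT\ge-BT$, and $N\le T$.
Thus $b_{T+1}\le48TB$.
The number $J$ of withdrawals therefore satisfies $2^J=b_{T+1}/(4B)\le12T$, and Lemma~\ref{lem:step} gives $\phi(z_{T+1})/\phi(z_1)\le48T$.
A withdrawal halves $\phi$.
A refill at least doubles it, because $\phi(\tilde z_t+B\one)\ge\phi(\tilde z_t)+B\ge2\phi(\tilde z_t)$.
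Summing \eqref{eq:growth} now yields
\[
\kappa\sum_{t=1}^T\I_tf_t(y_t)+N\log2\le\log(48T)+J\log2\le2\log(24T)\le2\iota.
\]
Multiplying by $1/\kappa=108\iota$ and using $\log2\ge2/3$ proves \eqref{eq:score}.
\end{proof}

\section{Auxiliary Lemmas}\label{app:auxiliary}
\subsection{Optimism of the loss estimates}
\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix $x$, let $h=h(x)$, and drop $x$ from the notation.
Put
\[
q_t=q^{\pi_t}(x),\qquad n_t=q_t+\gamma_t,\qquad \Delta_t=\gamma_{t+1}-\gamma_t\ge0,\qquad D_t=12H\iota\,\E_t[\Delta_t].
\]

\emph{Movement of the visitation probability.}
The policies $\pi_t$ and $\pi_{t+1}$ are positive and $\calF_t$-measurable.
The transition probabilities cancel in the likelihood ratio of a prefix under these two policies.
Summing over the prefixes that end in $x$ and using \eqref{eq:policy}, we obtain
\[
q_{t+1}=\E_t\bigl[\I_te^{-\eta\Lambda_{t,h}}\bigr]\ge\E_t\bigl[\I_t(1-4\eta H\iota-\eta Z_{t,h})\bigr]=(1-\gamma)q_t-D_t,
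\]
where the last step uses \eqref{eq:discount}.
It follows that
\[
\frac1{q_{t+1}+\gamma_t}-\frac1{n_t}=\frac{q_t-q_{t+1}}{n_t(q_{t+1}+\gamma_t)}\le\frac{\gamma}{q_{t+1}+\gamma_t}+\frac{D_t}{\gamma_t^2}.
\]
Since $\gamma\le1$ and $n_{t+1}\ge q_{t+1}+\gamma_t$, this implies
\begin{equation}\label{eq:reciprocal}
\frac{1-\gamma}{n_{t+1}}\le\frac1{n_t}+\frac{D_t}{\gamma_t^2}.
\end{equation}

\emph{A potential for the stored loss.}
Let $M_t=(1-\gamma)R_t/n_t$, so that $M_1=0$ and $M_{T+1}\ge0$.
By \eqref{eq:reciprocal} and $R_{t+1}\in[0,1]$, we have $M_{t+1}\le R_{t+1}/n_t+D_t/\gamma_t^2$.
Also $(1+2\gamma_t)(1-3\gamma_t)_+\le(1-\gamma_t)_+\le1-\gamma$, and hence $M_t\ge(1+2\gamma_t)G_t/n_t$.
Substituting \eqref{eq:hold} for $R_{t+1}$ gives
\begin{equation}\label{eq:loss-step}
G_t-\ell_t+M_{t+1}-M_t\le X_t+\frac{D_t}{\gamma_t^2},\qquad
X_t=G_t-\ell_t+\frac{\I_t(\ell_t-G_t)-2\gamma_tG_t}{n_t}.
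\end{equation}
We bound the sums of the two terms on the right separately.

\emph{The sum of $X_t$.}
The quantities $\ell_t$, $G_t$, $\gamma_t$, and $n_t$ are $\calF_t$-measurable.
Therefore
\[
\E_t[X_t]=-\frac{\gamma_t(\ell_t+G_t)}{n_t},\qquad X_t-\E_t[X_t]=\frac{(\ell_t-G_t)(\I_t-q_t)}{n_t}.
\]
The centered variable has absolute value at most $1/\gamma$.
Its conditional variance is at most $(\ell_t-G_t)^2q_t/n_t^2\le(\ell_t+G_t)/n_t$.
By \eqref{eq:e3},
\[
\E_t\bigl[e^{\gamma X_t}\bigr]\le\exp\Bigl(\gamma(\gamma-\gamma_t)\frac{\ell_t+G_t}{n_t}\Bigr)\le1.
\]
Lemma~\ref{lem:exp} shows that $\sum_tX_t\le\iota/\gamma\le1/\eta$ with probability at least $1-e^{-\iota}$.

\emph{The sum of $D_t/\gamma_t^2$.}
Since $Z_{t,h}\le H^2$, we have $\Delta_t\le\eta H/(12\iota)\le\gamma/\iota$.
Thus $\gamma_{t+1}\le2\gamma_t$, and $Y_t=\iota\gamma\Delta_t/\gamma_t^2$ lies in $[0,1]$.
On every sample path,
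\[
\sum_tY_t\le2\iota\gamma\sum_t\Bigl(\frac1{\gamma_t}-\frac1{\gamma_{t+1}}\Bigr)\le2\iota.
\]
By \eqref{eq:e4}, $\E_t[\exp(\frac12\E_t[Y_t]-Y_t)]\le1$.
Lemma~\ref{lem:exp} therefore gives $\sum_t\E_t[Y_t]\le2\sum_tY_t+2\iota\le6\iota$ with probability at least $1-e^{-\iota}$.
On this event,
\[
\sum_t\frac{D_t}{\gamma_t^2}=\frac{12H}{\gamma}\sum_t\E_t[Y_t]\le\frac{72H\iota}{\gamma}=\frac{18}\eta.
\]
Summing \eqref{eq:loss-step} over $t$ now gives $\sum_t(G_t-\ell_t)\le19/\eta=19\sqrt{SAT}$.
\end{proof}

\subsection{Scores along a trajectory}
We now define the tests of the actions, which appear only in the analysis.
Fix an episode $t$ and use the notation of \eqref{eq:capital}.
Let $K_0^-=1$, and let $K_h^-=K_{h-1}\exp(\psi_1(V^h)-\psi_1(u^{h-1}))$ for $1\le h\le H$.
For $0\le h\le H$, put
\[
C_h^-=HT+\sum_{i<h}K_i+(H-h)K_h^-,\qquad \omega_h^-=\frac{(H-h)K_h^-}{C_h^-}\in[0,1].
\]
For $h<H$, define
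\begin{equation}\label{eq:action-test}
f^-_{t,h}(a)=\frac12\bigl(\Phi(Q_t(s_{t,h},a))-\Phi(V^h)\bigr)+\frac12\mix_{\omega_h^-}\bigl(\psi_0(Q_t(s_{t,h},a))-\psi_0(V^h)\bigr).
\end{equation}
This function is determined before $a_{t,h}$ is drawn.
It is a test for $\pi_t(\cdot\mid s_{t,h})$ by Lemma~\ref{lem:tests} and $\eta\le\lambda$.

\begin{lemma}\label{lem:telescope}
In every episode $t$,
\[
2\sum_{h<H}\bigl(f^-_{t,h}(a_{t,h})+f_{t,h}(s_{t,h+1})\bigr)\ge\lambda\bigl(\ip{\I_t,G_t}-V_t(s_0)\bigr)-2\lambda^2H^2+\frac{Z_t}{4H}-\frac1T.
\]
\end{lemma}
\begin{proof}
We first add the terms involving $\Phi$.
Since $\Phi(V^H)=\Phi(0)=0$, their sum is
\[
\sum_{h<H}\bigl(\Phi(Q^h)-\Phi(V^h)+\Phi(V^{h+1})-\Phi(u^h)\bigr)=\sum_{h<H}\bigl(\Phi(Q^h)-\Phi(u^h)\bigr)-\Phi(V^0).
\]
For $v\in[0,H]$,
\[
\lambda\ge\Phi'(v)=\frac{\lambda e^{-\lambda v}}{2-e^{-\lambda v}}\ge\lambda\frac{1-\lambda v}{1+\lambda v}\ge\lambda(1-2\lambda H).
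\]
Moreover, $Q^h-u^h=G_t(x_{t,h})\in[0,1]$.
The sum is therefore at least
\begin{equation}\label{eq:first-half}
\lambda(1-2\lambda H)\ip{\I_t,G_t}-\lambda V^0\ge\lambda\bigl(\ip{\I_t,G_t}-V_t(s_0)\bigr)-2\lambda^2H^2.
\end{equation}

We next add the remaining terms.
The definitions give $K_h=K_h^-\exp(\psi_0(Q^h)-\psi_0(V^h))$ and
\[
C_h-C_h^-=(H-h)(K_h-K_h^-),\qquad C_{h+1}^--C_h=(H-h-1)(K_{h+1}^--K_h).
\]
Consequently,
\[
\mix_{\omega_h^-}\bigl(\psi_0(Q^h)-\psi_0(V^h)\bigr)=\log\frac{C_h}{C_h^-},\qquad
\mix_{\omega_h}\bigl(\psi_1(V^{h+1})-\psi_1(u^h)\bigr)=\log\frac{C_{h+1}^-}{C_h}.
\]
These terms telescope to
\begin{equation}\label{eq:second-half}
\log\frac{C_H^-}{C_0^-}=\log\frac{HT+\sum_{h<H}K_h}{HT+H}\ge\max_{h<H}\Bigl(\log\frac{K_h}{HT}\Bigr)_+-\frac1T.
\end{equation}
Substituting $\psi_0(v)=\psi_1(v)+\frac18+\frac v{4H}$ into \eqref{eq:capital} gives
\[
\log K_h=\frac{\Lambda_{t,h}}{4H}+\psi_1(Q^h)-\psi_1(V^0)+\sum_{i<h}\bigl(\psi_1(Q^i)-\psi_1(u^i)\bigr)\ge\frac{\Lambda_{t,h}}{4H}-\frac38-\frac12.
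\]
Here we used that, on $[0,H]$, the function $\psi_1$ takes values in $[-\frac12,-\frac18]$ and is $\frac1{2H}$-Lipschitz.
Since $\log(HT)+\frac78\le\iota$, the right side of \eqref{eq:second-half} is at least $Z_t/(4H)-1/T$.
Adding \eqref{eq:first-half} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:forecast} and~\ref{lem:loss} hold at every pair.
Its complement has probability at most $SA(T+2)e^{-\iota}$.

\subsection{Regret decomposition}
\begin{lemma}\label{lem:decomposition}
The identity \eqref{eq:decomposition} holds on every sample path.
\end{lemma}
\begin{proof}
Terms (I)--(III) add up to $\sum_t(\ip{q^{\pi_t},\ell_t}-V_t(s_0))$.
For any policy $\pi$ and any function $V$ with $V(s_H)=0$, telescoping over the layers gives
\[
\sum_{x=(s,a)}q^\pi(x)\bigl(V(s)-\ip{P_x,V}\bigr)=V(s_0).
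\]
Hence (IV) and (V) add up to $\sum_t(V_t(s_0)-\ip{q^{\pio},\ell_t})$.
\end{proof}

\subsection{Bounding term (I)}
\begin{lemma}\label{lem:I}
With probability at least $1-e^{-\iota}$, $\textup{(I)}\le\Gamma$.
\end{lemma}
\begin{proof}
The variable $\ip{\I_t,\ell_t}$ lies in $[0,H]$ and has conditional mean $\ip{q^{\pi_t},\ell_t}$.
By the Azuma--Hoeffding inequality, $\text{(I)}\le H\sqrt{2T\iota}\le\Gamma$ with the stated probability.
\end{proof}

\subsection{Bounding term (II)}
\begin{lemma}\label{lem:II}
On every sample path, $\textup{(II)}\le13\Gamma+\frac1{4\lambda H}\sum_tZ_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:hold} and $R_1(x)=0$, each pair satisfies
\begin{align*}
\sum_t\I_t(x)\bigl(\ell_t(x)-G_t(x)\bigr)&=\sum_t\bigl(R_{t+1}(x)-G_t(x)\bigr)\\
&=R_{T+1}(x)+\sum_t\bigl(R_t(x)-G_t(x)\bigr)\le1+3T\gamma_{T+1}(x).
\end{align*}
An episode visits $H$ pairs, so \eqref{eq:discount} gives $\sum_x\gamma_{T+1}(x)\le\gamma SA+\frac{\eta}{12\iota}\sum_tZ_t$.
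By \eqref{eq:identities},
\[
\text{(II)}\le SA+3\gamma SAT+\frac{\eta T}{4\iota}\sum_tZ_t=SA+12\Gamma+\frac1{4\lambda H}\sum_tZ_t.
\]
Finally, $SA\le\Gamma$ by \eqref{eq:nontrivial}.
\end{proof}

\subsection{Bounding term (III)}
\begin{lemma}\label{lem:III}
On $\mathcal E$, outside an event of probability at most $e^{-\iota}$,
\[
\textup{(III)}\le435\Gamma-\frac1{4\lambda H}\sum_tZ_t-6B\sum_xN(x).
\]
\end{lemma}
\begin{proof}
The action $a_{t,h}$ is drawn from the distribution for which $f^-_{t,h}$ is a test.
Lemma~\ref{lem:exp} in the stepwise filtration gives $\sum_{t,h}f^-_{t,h}(a_{t,h})\le\iota$ with probability at least $1-e^{-\iota}$.
On $\mathcal E$, summing \eqref{eq:score} over the pairs gives
\[
\sum_{t,h}f_{t,h}(s_{t,h+1})\le216SA\iota^2-72\iota\sum_xN(x).
\]
Summing Lemma~\ref{lem:telescope} over the episodes and inserting these two bounds, we obtain
\[
\lambda\cdot\text{(III)}+\frac1{4H}\sum_tZ_t\le2\lambda^2H^2T+1+2\iota+432SA\iota^2-144\iota\sum_xN(x).
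\]
Since $\iota\ge3$, we have $1+2\iota\le SA\iota^2$.
Divide by $\lambda$, and use \eqref{eq:identities} and $144\iota/\lambda=6B$.
\end{proof}

\subsection{Bounding term (IV)}
\begin{lemma}\label{lem:IV}
On every sample path, $\textup{(IV)}\le\Gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:policy}, each pair satisfies
\[
\sum_t\bigl(V_t(s)-Q_t(s,a)\bigr)=\frac1\eta\log\frac{\pi_{T+1}(a\mid s)}{\pi_1(a\mid s)}\le\frac{\log A}{\eta}\le\iota\sqrt{SAT}.
\]
The claim follows from $\sum_xq^{\pio}(x)=H$.
\end{proof}

\subsection{Bounding term (V)}
\begin{lemma}\label{lem:V}
On $\mathcal E$, $\textup{(V)}\le23\Gamma+B\sum_xN(x)$.
\end{lemma}
\begin{proof}
Recall that $Q_t=G_t+u_t$ and $B\le24\sqrt{SAT}$.
On $\mathcal E$, Lemma~\ref{lem:loss} and \eqref{eq:optimism} give, for every $x$,
\[
\sum_t\bigl(Q_t(x)-\ell_t(x)-\ip{P_x,V_t}\bigr)\le19\sqrt{SAT}+(N(x)+2)B\le67\sqrt{SAT}+BN(x).
\]
These inequalities hold simultaneously, so we may weight them by the random numbers $q^{\pio}(x)$, which lie in $[0,1]$ and sum to $H$.
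The claim follows from $67\le23\iota$.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \eqref{eq:nontrivial} fails, then $\Reg_T\le HT\le4\Gamma$.
Otherwise, the bounds of Lemmas~\ref{lem:I}--\ref{lem:V} all hold outside an event of probability at most
\[
\bigl(SA(T+2)+2\bigr)e^{-\iota}\le5SAT\cdot\frac{\delta}{24SAT}\le\delta.
\]
We add them using Lemma~\ref{lem:decomposition}.
The sums of $Z_t$ cancel, and we are left with
\[
\Reg_T\le(1+13+435+1+23)\Gamma-5B\sum_xN(x)\le500\,H\sqrt{SAT}\,\log\frac{24SAT}{\delta}.\qedhere
\]
\end{proof}

\end{document}
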